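# Entropy rate of unlabeled spatial networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does the structure of a large sparse network have an entropy per node? We show that it does for short-range networks, those whose nodes can be ordered so that link lengths have a bounded moment of some positive order. This entropy rate depends only on the local limit of the network. It counts the unlabeled short-range graphs with given local statistics, it can be read off a single network, and one polynomial-time algorithm compresses every short-range sequence with that limit to this rate. We then consider sparse latent-space models in any dimension, with a fixed connection kernel, a finite positive moment of link length, and at most one infinite cluster. They include random geometric graphs and the $\mathbb S^1$ form of random hyperbolic graphs with $\beta>1$ and $\gamma>2$. We determine their labeled and unlabeled entropies up to $o(n)$, with constants defined by the local limit. Their unlabeled entropy per node equals the entropy rate, and it is positive if and only if the model percolates.

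## I. Introduction

A long text has an entropy per letter. This number is fixed by the frequencies of short words, it counts the texts that share these frequencies, and it says how far the text can be compressed. Does the structure of a sparse network, an unlabeled graph, have a number with the same three properties?

Paton, Hartle, Stepanyants, van der Hoorn and Krioukov [1] showed that the usual labeled entropy $S_L$ cannot play this role. For sparse one-dimensional random geometric graphs (RGGs) it is of order $n\log n$, while the unlabeled entropy $S_U$ is $O(n)$. They presented RGGs as the key case of a wider problem, the entropy of sparse hidden-variable models. In these models coordinates and links contribute comparably, so conditioning on the coordinates does not give the answer.

Other work on spatial networks treats one dimension [2], dense graphs [3,4], or soft RGGs in the connected regime [5]. For sparse geometric inhomogeneous random graphs, $O(n)$ bits are known to suffice [6], with no matching constant. Bordenave and Caputo [7] defined an entropy of local limits, which Delgosha and Anantharam [8] attain by a universal code. It concerns labeled graphs, and it equals $-\infty$ unless the limit is a tree. It therefore does not apply to networks with clustering.

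Here we construct an entropy rate $h$ for unlabeled short-range networks, which may have both clustering and hubs. Section II defines these networks and shows that they are cheap to reassemble after being cut into pieces. Section III defines $h$ from the histogram of the pieces and proves that it has the three properties above.

Our main result is in Section IV and Table I. For latent-space models with a finite positive moment of link length and at most one infinite cluster, we find both $S_U$ and $S_L$ up to $o(n)$. Section V discusses consequences and limitations.

| Entropy | No infinite cluster | One infinite cluster |
|---|---|---|
| Labeled | $(1-\kappa)n\log n+sn+o(n)$ | $(1-\kappa)n\log n+sn+o(n)$ |
| Unlabeled | $o(n)$ | $hn+o(n)$, with $h>0$ |

*Table I. Entropies under the assumptions of Theorem 3. Here $\kappa$ is the number of clusters per node, and $s$ is the bracket in (10).*

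Several ingredients have precedents. Coding links by gaps in a node order goes back at least to [9], and it is used with a spatial order in [6]. Dictionaries of small subgraphs are used in [10,11]. Defining entropy by tilings follows Ornstein and Weiss [12]. Lemma 1 is a finite relative of the sparse-connectivity arguments of Austin [13] and Kerr and Li [14] in ergodic theory.

**Notations and conventions.** Graphs are simple, $|G|$ is the number of nodes, and logarithms are natural. We write $G_n\to\mu$ for local convergence: for every $r$, the law of the radius-$r$ ball around a uniform node converges to its law under $\mu$. The sum over $r$ of $2^{-r}$ times the total variation distance between these laws is $\operatorname{dist}(G,\mu)$. Unless stated otherwise $|G_n|=n$, where $n$ may run through any infinite set. Constants $C$ may change from line to line. In Sections II and III they depend only on the exponent $\alpha$ below.

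## II. Short-range networks

Take a long path, and toss a coin at each node to decide whether it gets a leaf. The unlabeled graph remembers the sequence of tosses, apart from its direction and its ends, so its entropy is linear. Now break the path into chains of ten nodes. The unlabeled graph remembers only how many chains of each kind there are, and its entropy is $O(\log n)$. Pieces carry entropy when something holds them in place. This section bounds the cost of saying how they are held.

### A. Layouts and cuts

Fix $\alpha\in(0,1]$. A *layout* of $G$ is a bijection $x$ from its nodes to the *positions* $1,\dots,|G|$. Its *cost* is

$$|G|+\sum_{uv\in E(G)}|x_u-x_v|^\alpha ,\tag{1}$$

and $\Lambda(G)$ is the least cost of a layout. A sequence $G_n$ is *short-range* if $\Lambda(G_n)=O(n)$ for some $\alpha$. For random graphs we require $\mathbb E\Lambda(G_n)=O(n)$. A subgraph inherits a layout by keeping the order of its nodes, and the inherited costs of node-disjoint subgraphs add up to at most the cost of the whole.

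A *cut* is any set $F$ of links. It is an *$L$-cut* if all components of $G-F$ have at most $L$ nodes. Splitting an optimal layout into intervals of length $L$, and averaging over the offset, gives an $L$-cut with

$$|F|\le\Lambda(G)L^{-\alpha}.\tag{2}$$

A node has at most two neighbors at each distance in a layout, so $\sum_u\deg(u)^{1+\alpha}\le C\Lambda(G)$. With $b=\alpha/(1+\alpha)$, this gives, for every $\Delta$ and every node set $M$,

$$\sum_{\deg(u)\ge\Delta}\deg(u)\le C\Lambda(G)\Delta^{-\alpha},\qquad \sum_{u\in M}\deg(u)\le C|M|^{b}\Lambda(G)^{1-b}.\tag{3}$$

The second bound is Hölder's inequality. Iterating it shows that *small sets have small neighborhoods*: if $\Lambda(G)\le Kn$ and $K,r$ are fixed, the fraction of nodes within distance $r$ of a set of $\varepsilon n$ nodes tends to $0$ with $\varepsilon$, uniformly in $G$.

### B. Reassembling a network

A *code* assigns lengths $\ell$ to objects so that $\sum e^{-\ell}\le1$. We build codes by sending data in stages, each with a code that may depend on the earlier stages. An object with several descriptions gets the shortest. At most $e^z$ objects have length at most $z$, and the mean length under any distribution is at least its entropy.

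Put $\Phi(t,B)=t\log(e+B/t)$ and $\Phi(0,B)=0$. This function is continuous, increasing in both arguments, concave, and homogeneous of degree one. Hence $\sum_i\Phi(t_i,B_i)\le\Phi(\sum_it_i,\sum_iB_i)$.

An integer $z$ can be sent with length $2\log(1+|z|)+2$. By Jensen's inequality, a list of $t\ge1$ integers with $\sum|z_i|^\alpha\le B$ can therefore be sent with length $C\Phi(t,B)$. This code, like those in the next two lemmas, does not depend on $\alpha$ or $B$.

**Lemma 1.** *Let a connected graph $H$ be known, and let its nodes have distinct integer positions for which (1) is at most $B$. A set of $t\ge1$ marked nodes, together with their positions up to a common shift, can be described with length $C\Phi(t,B)$.*

*Proof.* Walk around a fixed spanning tree, using each of its links twice, and list the marked nodes at their first visits. Send the numbers of steps between consecutive entries, counting from the start of the walk. They sum to at most $2|H|$. Then send the differences of consecutive positions. Since $z\mapsto|z|^\alpha$ is subadditive, their $\alpha$-th powers sum to at most $2B$. ∎

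Suppose that a known $n$-node graph has a layout of cost $B$, and that $t$ marked nodes lie in components of size at least $m$. Applying the lemma to each such component, and sending one position outright in each, describes the marked nodes and their exact positions with length

$$C\Phi(t,B)+C(n/m)\log(2n).\tag{4}$$

**Lemma 2.** *Let $H$ have a layout of cost $B$, and let $F$ be a cut. List the isomorphism types of the $N$ components of $H-F$ in the order of their leftmost nodes. Given this list, the unlabeled graph $H$ can be described with length $C\Phi(N+|F|,B)$.*

*Proof.* In each component, mark the leftmost node and the endpoints of links in $F$, and apply Lemma 1. Send the gaps between consecutive leftmost nodes, which sum to at most $|H|$. The positions of all marked nodes are now known. Finally, sort the links of $F$ by their left ends, and send the gaps between these ends and the lengths of the links. ∎

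The cost of sending $N$ itself is absorbed in this bound.

## III. The entropy rate

An *$F$-fragment* is a component of $G-F$ that contains an endpoint of a link of $F$. Components of $G$ that the cut does not touch are not fragments. Let $N_P$ be the number of fragments isomorphic to $P$, and let $N=\sum_PN_P\le2|F|$. Define

$$I(G,F)=\sum_PN_P\log\frac N{N_P}.$$

Let $A(G)$ be the sum of $\log|\operatorname{Aut}(H)|$ over the components $H$ of $G$.

**Theorem 1.** *Let $\mu$ be the local limit of a short-range sequence. There are finite numbers $h(\mu)$ and $a(\mu)$ such that the following hold for every short-range sequence $G_n\to\mu$.*

*(a) For each $j$, let $F_{n,j}$ be $L_j$-cuts of $G_n$, and suppose that $\varepsilon_j=\limsup_n|F_{n,j}|/n$ tends to $0$. Then*

$$\lim_{j\to\infty}\limsup_{n\to\infty}\left|\frac{I(G_n,F_{n,j})}n-h(\mu)\right|=0.$$

*(b) Let $\mathcal N_n(\delta)$ be the number of unlabeled $n$-node graphs $G$ with $\Lambda(G)\le Kn$ and $\operatorname{dist}(G,\mu)\le\delta$. If $K>\limsup_n\Lambda(G_n)/n$, then*

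$$\lim_{\delta\to0}\limsup_{n\to\infty}\left|\frac{\log\mathcal N_n(\delta)}n-h(\mu)\right|=0.$$

*The upper bound holds for every $K$, and along all integers $n$.*

*(c) $A(G_n)/n\to a(\mu)$.*

Cuts as in (a) exist by (2).

We use a theorem of Newman and Sohler [15], in the form of [16, Theorem 5]. Suppose that $H_n$ and $H_n'$ have equal sizes tending to infinity, uniformly bounded degrees, and the same local limit. Suppose also that for every $\varepsilon$ there is an $L$ such that each $H_n$ has an $L$-cut with at most $\varepsilon|H_n|$ links. Then their node sets can be identified so that they differ in $o(|H_n|)$ links.

This conclusion extends to any two short-range sequences with equal sizes and the same local limit. Delete all links at nodes of degree at least $\Delta$. The resulting sequences still have a common local limit, and (2) supplies the cuts. By (3), the number of deleted links per node vanishes as $\Delta\to\infty$.

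### A. Existence

**Lemma 3.** *Let $G$ have $n$ nodes and $\Lambda(G)\le Kn$. Let $F$ be an $L$-cut and $F'$ any cut, with $|F|\le\varepsilon n$ and $|F'|\le\varepsilon'n$. Then*

$$\frac{I(G,F')}n\le\frac{I(G,F)}n+C\Phi(\varepsilon+\varepsilon',K)+\omega_L(\varepsilon'),$$

*where $\omega_L$ is a continuous function that depends only on $L$, with $\omega_L(0)=0$.*

*Proof.* Put $F''=F\cup F'$. If $P$ is an $F'$-fragment, all components of $P-F$ are $F''$-fragments. Describe $P$ by Lemma 2, paying for each list entry the negative logarithm of its frequency among all $F''$-fragments.

This is a single code, so its total length over the $F'$-fragments is at least their empirical entropy $I(G,F')$. The total is at most $I(G,F'')+C\Phi(|F''|,Kn)$.

Adding one link to a cut changes the histogram $(N_P)$ by at most $3$ in $\ell^1$. For $L$-cuts, $I/n$ is a continuous function of $(N_P/n)$ on a fixed compact set of finite dimension. Hence $I(G,F'')\le I(G,F)+\omega_L(\varepsilon')n$. ∎

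To prove (a), take two short-range sequences $G_n\to\mu$ and $G'_m\to\mu$, possibly the same, with cuts $F_{n,j}$ and $F'_{m,i}$ as in the statement. We may use common values of $\alpha$ and $K$. Let $H$ consist of $m$ copies of $G_n$, and let $H'$ consist of $n$ copies of $G'_m$. Copying a graph together with its cut preserves $I$ per node. As $m,n\to\infty$, the graphs $H$ and $H'$ differ in $o(mn)$ links.

Cut $H'$ along the copied links of $F_{n,j}$ that it contains, and along all its links that are absent from $H$. This is an $L_j$-cut, and its histogram is within $o(mn)$ of the histogram in $H$. Lemma 3, applied to $H'$, gives

$$\limsup_m\frac{I(G'_m,F'_{m,i})}m\le\liminf_n\frac{I(G_n,F_{n,j})}n+C\Phi(\varepsilon_j+\varepsilon_i',K)+\omega_{L_j}(\varepsilon'_i).$$

Let $i\to\infty$ and then $j\to\infty$. Every upper double limit is finite and is at most every lower double limit. They therefore share a common value, which we call $h(\mu)$. This proves (a).

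Lemma 3 does not require $F'$ to have bounded components. So the same argument yields two bounds whenever $G_n\to\mu$ and $\Lambda(G_n)\le Kn$:

$$\limsup_n I(G_n,F_n)/n\le h(\mu)\quad\text{for any cuts with }|F_n|=o(n),\tag{5}$$

$$\liminf_n I(G_n,F_n)/n\ge h(\mu)-C\Phi(\varepsilon,K)\quad\text{for $L$-cuts, $L$ fixed, with }|F_n|\le\varepsilon n.\tag{6}$$

### B. Counting unlabeled graphs

For the upper bound in (b), take the cut (2) with $L=\lfloor\sqrt{\log n}\rfloor$. There are $O(\sqrt n)$ unlabeled graphs with at most $L$ nodes. Send the histogram of the untouched components and that of the fragments. Then send the order of the fragment types, and apply Lemma 2 to the touched components. The total length is at most

$$I(G,F)+C\Phi\big(\Lambda(G)L^{-\alpha},\Lambda(G)\big)+O(\sqrt n\log n).\tag{7}$$

By (5), this is at most $(h(\mu)+o(1))n$ along every sequence with $\Lambda\le Kn$ that converges to $\mu$. So for each $\eta>0$, if $\delta$ is small and $n$ is large, every graph counted by $\mathcal N_n(\delta)$ has length at most $(h(\mu)+\eta)n$. This bounds their number.

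For the lower bound, take an $L$-cut of $G_n$ with at most $\varepsilon n$ links. Its $N$ fragments can be arranged into $e^{I(G_n,F)-o(n)}$ different sequences of types. For each sequence, concatenate the inherited layouts, join the last node of each fragment to the first node of the next, and append the untouched components.

The new graph has cost at most $\Lambda(G_n)+2\varepsilon n$, and it differs from $G_n$ in at most $3\varepsilon n$ links. Small sets have small neighborhoods, so it is counted by $\mathcal N_n(\delta)$ when $\varepsilon$ is small and $n$ is large. The sequence of types can be recovered from the unlabeled graph, the set of new links, and a choice of direction. Each unlabeled graph thus arises at most $2e^{Cn\Phi(\varepsilon,K)}$ times. Now use (6) and let $\varepsilon\to0$. This proves (b).

**Corollary.** *Let $G_n$ be a short-range random sequence that converges to $\mu$ locally in probability. Let $e^{-nX_n}$ be the probability of the unlabeled graph that is realized. Then $\mathbb E(X_n-h(\mu))_+\to0$. In particular, $S_U\le h(\mu)n+o(n)$.*

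*Proof.* Suitable realizations form a deterministic short-range sequence, so $h=h(\mu)$ is defined. Fix $\eta>0$. By (b) and Markov's inequality, the graph lies with probability $1-O(1/K)-o(1)$ in a set of size at most $e^{(h+\eta)n}$. The members of this set with $X_n>h+2\eta$ have total probability at most $e^{-\eta n}$. Hence $(X_n-h)_+\to0$ in probability.

It remains to show that $X_n$ is uniformly integrable. Lemma 2 with all links cut gives a code of length $\ell\le C\Phi(n+|E|,\Lambda)$. By (3) and the bound $\Phi(t,B)\le2\sqrt{tB}$ for $t\le B$, we have $\ell/n\le C(\Lambda/n)^{1-b/2}$, which is uniformly integrable. Finally, $\sum e^{-\ell}\le1$ implies $\mathbb P(nX_n>\ell+t)\le e^{-t}$. ∎

### C. Automorphisms

For a node set $M$, define $A(G;M)$ like $A(G)$, but count only automorphisms that fix every node of $M$. We claim that

$$0\le A(G)-A(G;M)\le C\Phi(|M|,\Lambda(G)).\tag{8}$$

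It suffices to treat connected $G$ and nonempty $M$. The difference is then the logarithm of the number of distinct restrictions $\phi|_M$ of automorphisms $\phi$. If $x$ is an optimal layout, so is $x\circ\phi^{-1}$. The set $\phi(M)$, with its positions in this layout up to a shift, determines $\phi|_M$. Lemma 1 gives (8).

If two graphs differ only in links with both ends in $M$, they have the same $A(\,\cdot\,;M)$. Indeed, their components avoiding $M$ are identical. On the remaining nodes, a permutation fixing $M$ pointwise is an automorphism of one graph exactly when it is an automorphism of the other, and it then preserves every component of both.

Apply this to the graphs $H$ and $H'$ of Section III A, with $|M|=o(mn)$. By (8), $A(G_n)/n-A(G'_m)/m\to0$ as $m,n\to\infty$. This proves (c) and completes the proof of Theorem 1.

### D. Universal compression

**Theorem 2.** *There are deterministic polynomial-time algorithms that encode any graph and decode an isomorphic copy, and that use at most $(h(\mu)+o(1))n/\log2$ bits on every short-range sequence $G_n\to\mu$. They are given neither $\mu$, nor $\alpha$, nor a layout.*

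*Proof.* Given a layout, the code (7) runs in polynomial time. The fragments are small enough to identify by brute force, and their order is sent as an index among the permutations of a multiset. Rounding to bits changes only the error terms. So it suffices to find a good layout.

Leighton and Rao [17] give a polynomial-time algorithm that splits an $m$-node graph into two parts of size at least $m/4$. It cuts at most $O(\log m)$ times as many links as the best split into two parts of size at least $m/3$. Apply it recursively, placing the two parts side by side.

Splitting an optimal layout of a part $H$ at a random point of its middle third cuts at most $C\Lambda(H)|H|^{-\alpha}$ links on average. The links that the algorithm cuts in $H$ end up with length below $|H|$. Their contribution to the cost with exponent $\alpha/2$ is therefore at most $C\Lambda(H)|H|^{-\alpha/2}\log|H|$.

Bound $\Lambda(H)$ by the terms of (1) that belong to $H$ in an optimal layout of $G$. Each term belongs to a chain of parts whose sizes decrease geometrically. Summing along these chains shows that the new layout has cost at most $C\Lambda(G)$ with exponent $\alpha/2$. Now (2) and (7) apply with this layout and exponent, and (5) finishes the proof. ∎

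## IV. Latent-space networks

Fix a dimension $d$ and a probability distribution on a Polish space of marks. Fix a measurable kernel $p(z,\sigma,\sigma')=p(-z,\sigma',\sigma)\in[0,1]$, where $z\in\mathbb R^d$. The graph $G_n$ is defined by

1. giving nodes $1,\dots,n$ independent uniform coordinates $y_i$ in a cube of volume $n$, and independent marks $\sigma_i$, and then
2. linking each pair $i,j$ independently with probability $p(y_i-y_j,\sigma_i,\sigma_j)$.

The boundary may be free or periodic. In the periodic case $y_i-y_j$ is the shortest displacement.

Let $\Gamma$ be the same model on a Poisson process of rate one in $\mathbb R^d$. Let $\mu$ be the law of the cluster $\mathcal C$ of a randomly marked node added at the origin. For finite connected unlabeled graphs $P$, put

$$c_P=\frac{\mathbb P(\mathcal C\cong P)}{|P|},\qquad\kappa=\sum_Pc_P,\qquad\theta=\mathbb P(|\mathcal C|=\infty).$$

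**Theorem 3.** *Assume that $\Gamma$ almost surely has at most one infinite cluster, and that for some $\tau>0$*

$$\int_{\mathbb R^d}(1+|z|)^\tau\,\mathbb E\,p(z,\sigma_1,\sigma_2)\,dz<\infty.\tag{9}$$

*Then $G_n$ is short-range and converges to $\mu$ locally in probability. Moreover:*

*(a) $S_U=h(\mu)n+o(n)$, and the variable $X_n$ of the Corollary converges to $h(\mu)$ in $L^1$.*

*(b) $h(\mu)>0$ if and only if $\theta>0$.*

*(c) The series below converges, and*

$$S_L=(1-\kappa)\,n\log n+\Big[h(\mu)-a(\mu)-1+\sum_Pc_P\log\frac e{c_P}\Big]n+o(n).\tag{10}$$

The uniqueness assumption is mild. Chebunin and Last [18, Theorem 12.1] prove it whenever the mean degree is finite and the model is irreducible, meaning that almost any two added points have a positive probability of lying in the same cluster.

Theorem 3 thus covers RGGs of constant mean degree in every dimension, and all positive kernels satisfying (9). One such kernel is $p=[1+(c|z|^d/\sigma\sigma')^\beta]^{-1}$ with $\beta>1$, where the marks $\sigma\ge1$ have density proportional to $\sigma^{-\gamma}$ and $\gamma>2$. Here (9) holds for $\tau<d\min(\beta-1,\gamma-2)$. On a circle this is the $\mathbb S^1$ form of random hyperbolic graphs [19].

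### A. An upper bound for unlabeled entropy

We may assume $\tau\le1$, and we set $\alpha=\tau/(2d)$. Constants may now depend on the model. Place a corner of the domain at the origin. Order the nodes by their coordinates so that the nodes of every dyadic cube of side at least one are consecutive, and let $\Lambda_n$ be the cost of this layout.

A *$v$-box* is a dyadic cube of volume $v$ contained in the domain. It is *good* if it has at most $2v$ nodes. Let $F_v$ consist of all links that do not lie inside a good $v$-box. It is a $2v$-cut.

The nodes and links of $G_n$ have the law of the Poisson model on the domain, conditioned on having $n$ points. This conditioning multiplies probabilities by at most $3\sqrt n$. In the Poisson model, the contents of different boxes are independent.

**Lemma 4.** *Under (9), the following hold.*

*(i) $\mathbb E\Lambda_n\le Cn$.*

*(ii) For $v\le\sqrt n$, the mean numbers of links in $F_v$ and of nodes outside good $v$-boxes are at most $Cnv^{-\alpha}$. In $\Gamma$, the corresponding numbers per box are at most $Cv^{1-\alpha}$.*

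*(iii) $G_n\to\mu$ in probability.*

*(iv) The mean number of components is $\kappa n+o(n/\log n)$. For fixed $k$, the mean number of nodes in components of size in $[k,\log^2n)$ is $n\,\mathbb P(k\le|\mathcal C|<\infty)+o(n)$.*

*Parts (i) and (iii) also hold for the restriction of $\Gamma$ to a cube of volume $n$.*

*Proof.* A uniformly placed pair with displacement $z$ is separated by the dyadic grid of side $2^j$ with probability at most $C\min(1,|z|2^{-j})\le C|z|^\tau2^{-j\tau}$. By (9), at most $Cn2^{-j\tau}$ links cross this grid on average. If the ends of a link share a dyadic cube of side $2^{j+1}$, its length in the layout is at most the number of nodes in that cube. By Jensen's inequality, the $\alpha$-th power of this length has conditional mean at most $C2^{j\tau/2}$. Summing over $j$, and adding $O(n)$ for links inside unit cubes, gives (i).

For (ii), note also that the boxes miss a fraction $O(v^{-1/d})$ of the domain. By Chebyshev's inequality, a box containing one or two given nodes fails to be good with probability $O(1/v)$.

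For (iii), fix $v$. By Hoeffding's inequality, which survives the factor $3\sqrt n$, the ball statistics of $G_n-F_v$ on good boxes converge to those of $\Gamma-F_v$. As $v\to\infty$, the cut changes a vanishing fraction of the balls of any fixed radius. In $G_n$ this holds because small sets have small neighborhoods, and in $\Gamma$ because balls are finite. (See [20] for more general results of this kind.)

Both quantities in (iv) are sums over nodes of $g(\text{component size})$, where $g(m)=1/m$ or $g(m)=\mathbf 1\{k\le m<\log^2n\}$. Take the largest dyadic volume $v\le\sqrt n$. In either $G_n$ or $\Gamma$, delete $F_v$ and drop the nodes outside good boxes. This changes the contribution of a box by at most $\log^2n$ per endpoint of a deleted link, plus one per dropped node. What remains is a function of the content of the box, bounded by $2v$. The binomial and Poisson contents differ by at most $v/n$ in total variation. So by (ii) the sum has mean $n\,\mathbb Eg(|\mathcal C|)+O(nv^{-\alpha}\log^2n)$. ∎

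Write $h=h(\mu)$. The Corollary now gives $\mathbb E(X_n-h)_+\to0$. To prove Theorem 3(a), it remains to show that $\liminf S_U/n\ge h$.

### B. A lower bound for unlabeled entropy

We compare both $S_U$ and $h$ with the entropy of a single box. Fix a large $v$ and put $k=v^{\alpha/2}$. A *block* is a component of $G_n-F_v$ with at least $k$ nodes. Let $W_i$ be the union of the blocks in the $i$-th box, as an unlabeled graph, and let $W=(W_i)$. The law $\pi$ of $W_i$ in the Poisson model has finite support. Let $h_v$ be its entropy divided by $v$. Each value of $W$ has probability at most $3\sqrt n\prod_i\pi(W_i)$, so

$$H(W)\ge\mathbb E\sum_i\log\frac1{\pi(W_i)}-\log(3\sqrt n)=h_vn+o(n).\tag{11}$$

Call a quantity $Y\ge0$ *negligible* if $\limsup_n\mathbb EY/n$ tends to $0$ as $v\to\infty$. Then $\Phi(Y,\Lambda_n)$ is negligible too, by Jensen's inequality. By (3) and Hölder's inequality, a negligible set of nodes meets a negligible number of links.

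**The unlabeled graph nearly determines $W$.** Given the unlabeled graph, we describe $W$ in four steps.

1. Send the interval of positions that each box occupies. This costs $C\Phi(n/v,n)$.
2. Send $F_v$ by its gaps in a fixed list of the links. This costs $C\Phi(|F_v|+1,\Lambda_n)$ and reveals the blocks.
3. Mark one node in each block that lies in a component of $G_n$ of size at least $\log^2n$, and send the positions of these nodes. By (4) this costs $C\Phi(n/k,\Lambda_n)+O(n/\log n)$. It assigns these blocks to their boxes.
4. Send the links of the other blocks as pairs of positions, as in Lemma 2. These blocks lie in components of size in $[k,\log^2n)$, so by Lemma 4(iv) they have a negligible number of links.

All four costs are negligible. Together with (11), this gives

$$\liminf_nS_U/n\ge h_v-o(1)\qquad(v\to\infty).\tag{12}$$

**The box entropy is nearly at least $h$.** Take a dyadic volume $w$ much larger than $v$. By (6), Lemma 4 and Markov's inequality,

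$$\liminf_{w\to\infty}\liminf_{n\to\infty}\mathbb EI(G_n,F_w)/n\ge h.\tag{13}$$

We bound $I(G_n,F_w)$ from above by a code for the $F_w$-fragments. Let $F^+$ consist of $F_v$ and all links of the $F_v$-fragments with fewer than $k$ nodes. These fragments contain at most $2k|F_v|$ nodes, so $|F^+|$ is negligible by Lemma 4(ii).

An $F_w$-fragment $P$ with more than one node is a component of the graph induced on a good $w$-box, and one of its nodes has a link leaving that box. All components of $P-F_v$ are therefore $F_v$-fragments. It follows that every component of $P-F^+$ is a single node or a block.

Apply Lemma 2 to $P$ with the cut $F^+$ and the inherited layout. In the list, blocks from the same $v$-box are consecutive among the blocks. For each entry, say whether it is a single node, a block from the same box as the previous block, or a block from a new box $i$. In the last case send $W_i$, with length $\log(1/\pi(W_i))$. For each block, say which component of $W_i$ it is, with length $\log(2v)$.

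Let $\nu_i$ be the number of $F_w$-fragments that contain a block of box $i$. Summing the lengths over all fragments gives

$$I(G_n,F_w)\le\sum_i\nu_i\log\frac1{\pi(W_i)}+\frac nk\log(2v)+C\Phi(|F_w|+|F^+|,\Lambda_n).\tag{14}$$

We claim that for fixed $v$, the mean fraction of boxes with $\nu_i\ge2$ vanishes as $n\to\infty$ and then $w\to\infty$. At most $2w^{\alpha/2}|F_w|$ boxes meet an $F_w$-fragment with fewer than $w^{\alpha/2}$ nodes, which is a vanishing fraction. Any other box with $\nu_i\ge2$ meets two components of size at least $w^{\alpha/2}$ in the graph induced on its $w$-box.

As $n\to\infty$, the probability of this event tends to its probability in $\Gamma$. There, uniqueness provides an almost surely finite $R$ with two properties. Every finite cluster meeting the $v$-box has fewer than $R$ nodes, and the nodes of the infinite cluster in the box are joined by paths within distance $R$ of it. The event is impossible if $R\le w^{\alpha/2}$ and the $v$-box is farther than $R$ from the boundary of its $w$-box. This proves the claim.

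The summands in (14) are bounded by a constant depending on $v$. Take expectations, and let $n$ and then $w$ tend to infinity. With (13) we obtain $h\le h_v+o(1)$ as $v\to\infty$. Together with (12), this proves Theorem 3(a). It also shows that $h=\lim_vh_v$.

### C. Entropy and percolation

If $\theta=0$, cut all links in components with more than $L$ nodes. By (3), the size of this cut per node vanishes as $L\to\infty$. All its fragments are single nodes, so $I=0$, and hence $h=0$.

Now let $\theta>0$, and suppose that $h=0$. Let $G$ be the restriction of $\Gamma$ to a dyadic cube of volume $n$. By Theorem 1(b), for any $K$ and $\eta>0$ there are sets $\mathcal A_n$ of at most $e^{\eta n}$ unlabeled graphs such that

$$\mathbb P(\Lambda_n\le Kn,\ G\notin\mathcal A_n)\to0.\tag{15}$$

We contradict this using *twins*, pairs of nodes whose transposition is an automorphism. Being twins is an equivalence relation. We will find many regions that each hold at least $T$ twin classes of random size. Locating a region costs a fixed multiple of $\log T$, while its histogram of class sizes carries an arbitrarily large multiple of $\log T$.

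**Sites.** Let $C_0$ be the constant in (4), and fix an integer $q>4C_0+1$. Tile space by dyadic cubes of volume $\varepsilon<\theta$. Generate the nodes of a tile $Q$ as the first $N_Q$ terms of an infinite independent sequence of marked points, where $N_Q$ is Poisson and all links are drawn in advance.

Call $Q$ *eligible* if $2\le N_Q\le q+1$. Let $\Gamma^+$ be the graph obtained by raising $N_Q$ to $q+1$ in every eligible tile. A *site* is an eligible tile whose $q+1$ nodes are twins in $\Gamma^+$. Given $\Gamma^+$ and the set of eligible tiles, their numbers $N_Q$ are independent and identically distributed, with full support on $\{2,\dots,q+1\}$.

A given tile $Q$ is, with positive probability, a site whose nodes lie in an infinite cluster of $\Gamma$. To see this, condition on everything outside $Q$. The points of the sequence of $Q$ then have independent, identically distributed, finite sets of neighbors in $\Gamma^+$ outside $Q$. With unconditional probability at least $\theta-\varepsilon>0$, such a set meets an infinite cluster of $\Gamma$ restricted to the outside of $Q$.

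There are only countably many finite sets. So any fixed number of points share one such set of neighbors with positive probability. By Ramsey's theorem, if this number is large, some $q+1$ of them form a clique or an independent set. By exchangeability, the first $q+1$ points have all these properties with positive probability. Eligibility is independent of this event.

On average $O(n^{1-\alpha})$ links leave the cube. So only $o(n)$ nodes of the infinite cluster lie, on average, in components of $G$ of size below $\log^2n$. There are at most $n/\varepsilon$ sites in the cube. Hence for some constants $c,K>0$, the following event $\mathcal E_n$ has probability bounded away from zero: $\Lambda_n\le Kn$, and at least $cn$ sites lie in components of size at least $\log^2n$.

Every non-isolated node in a twin class with more than $\Delta$ members has a neighbor of degree at least $\Delta$. By (3) with $\Delta$ large, on $\mathcal E_n$ these sites therefore occupy at least $\rho n$ different twin classes, for a constant $\rho>0$.

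Changing $N_Q$ at sites, within $\{2,\dots,q+1\}$, changes neither distances nor the twin relation among the nodes that remain. We can therefore choose one *free* site in each twin class that contains a site, without looking at these numbers. Condition on everything except the numbers $N_Q$ at free sites. Let $G^-$ be the graph in which these numbers all equal $2$.

**Regions.** On $\mathcal E_n$, the graph $G^-$ has cost at most $Kn$, and at least $\rho n$ free sites lie in its components of size at least $(\log^2n)/q$. The following construction uses only these two properties and the data we conditioned on.

Fix a large $T_0>8/\rho$ and an integer $r\ge\max(2,4KT_0/\rho)$. Among the first nodes of these free sites, choose a maximal set of *anchors* at pairwise distances greater than $2r$. Their radius-$r$ balls are disjoint, so for large $n$ there are at most $Kn/r$ anchors. The *region* of an anchor consists of the nodes nearest to it, with ties broken by the layout. No twin class is split between regions. The *weight* of an anchor is the number of free sites in its region, all of which lie within distance $2r$ of it.

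Anchors of weight below $T_0$ have total weight at most $\rho n/4$. The same holds for anchors of weight at least $T_1$, if $T_1$ is a large constant, because there are at most $Kn/T_1$ of them and small sets have small neighborhoods. Hence for some $T=2^iT_0<T_1$, at least $n/T^2$ anchors have weight at least $T$. Otherwise the remaining weight would be at most $\sum_i2n/(2^iT_0)<\rho n/2$.

Keep $N=\lceil n/T^2\rceil$ such anchors, discard all others, and recompute the regions. The regions of the kept anchors can only grow.

**Counting.** For each kept anchor and each residue modulo $q$, count the twin classes of $G$ in its region whose size has that residue. Let $Z$ be the array of these counts.

Each region contains at least $T$ classes with independent residues. Each of these residues takes every value with probability bounded below, so its law is a mixture with a uniform part of fixed weight. A uniform multinomial with $m$ trials has point probabilities $O(m^{-(q-1)/2})$. Different regions are independent, so every value of $Z$ has conditional probability at most $(C_qT^{-(q-1)/2})^N$.

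On the other hand, $Z$ is determined by the unlabeled graph together with the ordered anchors. On $\mathcal E_n$, formula (4) allows at most $e^{C_0\Phi(N,Kn)+o(n)}$ placements of the ordered anchors in a given unlabeled graph. So the conditional probability of $\mathcal E_n\cap\{G\in\mathcal A_n\}$ is at most

$$e^{\eta n+o(n)}\left[(e+KT^2)^{C_0}\,C_q\,T^{-(q-1)/2}\right]^N.$$

Since $q>4C_0+1$, we can take $T_0$ so large that the bracket is at most $1/e$ for all $T\ge T_0$. Then the bound is at most $\exp(\eta n-n/T_1^2+o(n))$, which tends to zero if $\eta<T_1^{-2}$. With (15) this gives $\mathbb P(\mathcal E_n)\to0$, a contradiction. Theorem 3(b) follows.

### D. Labeled entropy

Let $n_P$ be the number of components of $G_n$ isomorphic to $P$. The model is exchangeable, so the standard relation between the two entropies [1,21] reads

$$S_L=S_U+\log n!-\mathbb E\log|\operatorname{Aut}(G_n)|,\qquad\log|\operatorname{Aut}(G_n)|=A(G_n)+\sum_P\log n_P!.$$

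By Theorem 1(c), $A(G_n)/n\to a(\mu)$ in probability. Taking $M$ to be all nodes in (8) gives $A(G_n)/n\le C\log(e+\Lambda_n/n)$, so the means converge too. By Lemma 4(iv), $\mathbb E\sum_Pn_P\log n=\kappa n\log n+o(n)$.

It remains to sum the terms $R_P=n_P\log n-\log n_P!$, which satisfy $0\le R_P\le n_P\log(en/n_P)$. For fixed $P$, local convergence and Stirling's formula give $\mathbb ER_P/n\to c_P\log(e/c_P)$. The types with $|P|\ge\log^2n$ contribute $O(n/\log n)$.

Suppose that there are $N'\le n/k$ components of size in $[k,\log^2n)$, with $t$ nodes and links in total. Coding each of them by Lemma 2, with all its links cut, bounds their contribution by

$$N'\log\frac{en}{N'}+\sum_{k\le|P|<\log^2n}n_P\log\frac{N'}{n_P}\le\frac nk\log(ek)+C\Phi(t,\Lambda_n).$$

By Lemma 4(iv) and (3), the mean of the right side, divided by $n$, vanishes as $n\to\infty$ and then $k\to\infty$. So the series in (10) converges and equals $\lim_n\mathbb E\sum_PR_P/n$. Substituting this, Theorem 3(a), and $\log n!=n\log n-n+o(n)$ gives (10). This completes the proof of Theorem 3.

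## V. Conclusions

The dominance of labels found in [1] is a general feature of spatial networks. In every model of Theorem 3 with positive mean degree, labels contribute entropy of order $n\log n$, and structure contributes $hn+o(n)$. For one-dimensional RGGs of mean degree $\bar k$ we have $\kappa=e^{-\bar k/2}$, so the lower bound on $S_L$ in [1] is sharp to leading order.

There are two consequences for null models.

- The models of Theorem 3 are asymptotically maximum-entropy models of network structure. By the Corollary, no short-range ensemble with the same local limit has a larger unlabeled entropy per node.
- The rate $h$ is affine in $\mu$. Indeed, mixtures of limits arise from disjoint unions, and merging two histograms with $N$ fragments in total changes $I$ by at most $N\log2$. The microcanonical entropy of short-range unlabeled networks is therefore concave. This contrasts with the ensemble inequivalence found for unrestricted unlabeled networks [22].

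The constants $h$ and $a$ are given by limits, and we have no general closed form for either. Theorem 3 does not cover kernels that violate (9), such as $\beta\le1$, or kernels that vary with $n$. Finally, since $h$ vanishes exactly when there is no percolation, it is natural to ask how it behaves near the threshold. We leave this as an open problem.

## References

[1] J. Paton, H. Hartle, H. Stepanyants, P. van der Hoorn, and D. Krioukov, *Entropy of labeled versus unlabeled networks*, Phys. Rev. E **106**, 054308 (2022).

[2] M.-A. Badiu and J. P. Coon, *Structural complexity of one-dimensional random geometric graphs*, IEEE Trans. Inf. Theory **69**, 794 (2023).

[3] J. P. Coon, C. P. Dettmann, and O. Georgiou, *Entropy of spatial network ensembles*, Phys. Rev. E **97**, 042319 (2018).

[4] P. K. Vippathalla, J. P. Coon, and M.-A. Badiu, *On the entropy of a random geometric graph*, arXiv:2601.10778.

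[5] O. Baker and C. P. Dettmann, *Entropy and distributed source coding of connected soft random geometric graphs*, arXiv:2605.04703.

[6] K. Bringmann, R. Keusch, and J. Lengler, *Geometric inhomogeneous random graphs*, Theor. Comput. Sci. **760**, 35 (2019).

[7] C. Bordenave and P. Caputo, *Large deviations of empirical neighborhood distribution in sparse random graphs*, Probab. Theory Relat. Fields **163**, 149 (2015).

[8] P. Delgosha and V. Anantharam, *Universal lossless compression of graphical data*, IEEE Trans. Inf. Theory **66**, 6962 (2020).

[9] D. K. Blandford, G. E. Blelloch, and I. A. Kash, *Compact representations of separable graphs*, Proc. SODA (2003).

[10] G. E. Blelloch and A. Farzan, *Succinct representations of separable graphs*, Proc. CPM (2010).

[11] G. Bouritsas, A. Loukas, N. Karalias, and M. M. Bronstein, *Partition and Code: learning how to compress graphs*, Proc. NeurIPS (2021).

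[12] D. S. Ornstein and B. Weiss, *Entropy and isomorphism theorems for actions of amenable groups*, J. Anal. Math. **48**, 1 (1987).

[13] T. Austin, *Behaviour of entropy under bounded and integrable orbit equivalence*, Geom. Funct. Anal. **26**, 1483 (2016).

[14] D. Kerr and H. Li, *Entropy, Shannon orbit equivalence, and sparse connectivity*, Math. Ann. **380**, 1497 (2021).

[15] I. Newman and C. Sohler, *Every property of hyperfinite graphs is testable*, SIAM J. Comput. **42**, 1095 (2013).

[16] G. Elek, *Finite graphs and amenability*, J. Funct. Anal. **263**, 2593 (2012), arXiv:1204.0449.

[17] T. Leighton and S. Rao, *Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms*, J. ACM **46**, 787 (1999).

[18] M. Chebunin and G. Last, *On the uniqueness of the infinite cluster and the cluster density in the Poisson driven random connection model*, arXiv:2403.17762.

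[19] D. Krioukov, F. Papadopoulos, M. Kitsak, A. Vahdat, and M. Boguñá, *Hyperbolic geometry of complex networks*, Phys. Rev. E **82**, 036106 (2010).

[20] R. van der Hofstad, P. van der Hoorn, and N. Maitra, *Local limits of spatial inhomogeneous random graphs*, Adv. Appl. Probab. **55**, 793 (2023).

[21] Y. Choi and W. Szpankowski, *Compression of graphical structures: fundamental limits, algorithms, and experiments*, IEEE Trans. Inf. Theory **58**, 620 (2012).

[22] O. Evnin and D. Krioukov, *Ensemble inequivalence and phase transitions in unlabeled networks*, arXiv:2411.02739.
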